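\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{The minority game with exogenous information and generic market impact:\\
Convergence to local minima at every finite learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minority game with linear payoffs and independently drawn information, played by $N$ agents who learn exponentially and give an extra reward $\eta$ to the strategy they use. Its static theory identifies stationary states with the local minima of a Hamiltonian $H_\eta$. This identification comes from a deterministic limit which does not describe the game at finite learning rates. We prove it for the stochastic process itself. For any strategies, any priors, any finite positive learning rates and all but finitely many $\eta$, the frequencies of play converge almost surely to a strict local minimum of $H_\eta$, and every local minimum is selected with positive probability. The theorem holds for every regular quadratic Hamiltonian, and a weaker form needs no regularity. As a consequence, with $P$ states of information and any $\eta>0$, at most $P$ agents are undecided in all but a vanishing fraction of the rounds, and the long run volatility exceeds $\min H_0$, a lower bound for any behavior, by at most $P^2+2\eta N$. All results take the long time limit at fixed $N$.
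\end{abstract}

\section{Introduction}

In the El Farol bar problem \cite{Arthur} and in the minority game \cite{CZ}, $N$ agents try to end up on the less crowded side, and each learns from experience which of a few forecasting rules to trust. Much of the theory of these models replaces the learning process with a minimization problem. Marsili, Challet and Zecchina \cite{MCZ} did this for agents who correct for their market impact by giving an extra reward $\eta$ to the strategy they have just played. From a deterministic continuum time limit they concluded that the stationary states are the local minima of a quadratic Hamiltonian $H_\eta$. On this basis they predicted that an arbitrarily small reward removes the crowd effects \cite{Savit} of price taking agents.

The deterministic limit does not describe the game at a finite learning rate. After the objections of refs.~\cite{CGGS,GMS}, Marsili and Challet \cite{MC} replaced it with a Langevin equation. They observed that the Hamiltonian, evaluated at the current choice probabilities, is then no longer a Lyapunov function. For $\eta=0$ they showed that the frequencies of play in a stationary state, if one is reached, solve the first order conditions for a minimum. This is enough when the Hamiltonian is convex. For $\eta>0$ it is in general not convex, and the first order conditions also hold at saddle points. The distinction matters because the frequencies of a crowd which flips back and forth in unison can sit exactly at a saddle. Later work on $\eta>0$ describes the minima by the replica method \cite{DM}, or the batch dynamics under assumptions on its long time behavior \cite{HD}. To our knowledge it has remained open whether the game itself converges, and whether it can be caught at a saddle.

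The theory of learning in games does not settle this. In potential games exponential learning is understood for small or decreasing rates \cite{KPT,HCM}, while its deterministic version can cycle or be chaotic at large rates \cite{PPP}. For sampled actions and arbitrary constant rates, D'Andrea, Gensbittel and Renault \cite{DGR} prove convergence in strong coordination games, and show that the natural Lyapunov functions fail for general common payoffs. All these works concern agents who evaluate their strategies correctly. An agent who misjudges her own impact interacts with herself. The minima are then often mixed, and play fluctuates forever around them.

Throughout, payoffs are linear, the information is drawn independently in each round from $P$ states, and the learning rates are positive and finite but otherwise arbitrary. We obtain the following results.
\begin{enumerate}
\item For all but finitely many $\eta$, the frequencies of play converge almost surely to a strict local minimum of $H_\eta$. From any prior, each local minimum has a positive probability of being the limit. The same holds for every regular quadratic Hamiltonian on a product of simplices (Theorem~\ref{t1}). It can fail at an infinite learning rate.
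\item Without regularity, the long run is a mixture of stationary states of equal energy. Each of them minimizes the Hamiltonian over the strategies it uses (Theorem~\ref{t2}).
\item For any strategies and any $\eta>0$, at most $P$ agents are undecided in all but a vanishing fraction of the rounds, however large $N$ is. The long run volatility is at most $\min H_0+P^2+2\eta N$ (Theorem~\ref{t3}).
\item For random strategies and uniform information, with $N\to\infty$ and $P/N\to\alpha$ taken after $t\to\infty$, the fraction of undecided agents is at most $\alpha(1-\sqrt\eta)^2+o(1)$ for $0<\eta\le1$. For small $\alpha$, two strategies and no priors, the volatility per agent is at least $1/60$ at $\eta=0$, and at most $C\alpha\log(1/\alpha)$ for all but finitely many $\eta\in(0,1]$ (Theorem~\ref{t4}).
\end{enumerate}

The main tool is a Lyapunov function which can be restarted at any time, with errors that do not depend on how large the scores have become. Convergence to critical points follows from it by an argument familiar from fictitious play \cite{MS,LC}. The new part is the exclusion of saddles. The usual theorem for this \cite{Pem} needs a smooth mean field, whereas here the mean field of the frequencies tends to the discontinuous best response. The result of ref.~\cite{SMK} on best responses is deterministic and holds for almost every initial condition. We also use two standard devices: forcing a finite sequence of plays and applying a zero--one law, as in refs.~\cite{DGR,MSh}, and decomposing occupation measures on the faces of the phase space, as in ref.~\cite{SBA}. Ref.~\cite{MSh} proves localization for a class of exponentially reinforced urns, which are close to the one agent case of our model.

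\section{The game and the learning rule}

\subsection{Strategies, information and scores}

We use the model of ref.~\cite{MCZ}. Agent $i=1,\dots,N$ owns strategies $s=1,\dots,S$. Strategy $s$ prescribes the action $a^\mu_{s,i}=\pm1$ in state $\mu=1,\dots,P$. The table $a$ is arbitrary until section~\ref{random}.

Agent $i$ keeps scores $U_{s,i}(t)$, starting from an arbitrary prior $U(0)$. In round $t$ the agents independently draw strategies $s_i(t)$ with probabilities
\begin{equation}\label{logit}
p_{s,i}(t)=\frac{e^{\Gamma_iU_{s,i}(t)}}{\sum_{s'}e^{\Gamma_iU_{s',i}(t)}},
\qquad 0<\Gamma_i<\infty .
\end{equation}
A state $\mu(t)$ is drawn with probabilities $\varrho^\mu>0$, independently of these choices and of the past. The aggregate is $A(t)=\sum_ia^{\mu(t)}_{s_i(t),i}$, and the scores become
\begin{equation}\label{update}
U_{s,i}(t+1)=U_{s,i}(t)+\frac1P\Big[-a^{\mu(t)}_{s,i}A(t)+\eta\,\delta_{s,s_i(t)}\Big].
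\end{equation}
The average total loss, or volatility, up to time $t$ is $\sigma^2(t)=t^{-1}\sum_{k<t}A(k)^2$.

Let $\Delta$ be the product of the agents' simplices. For $\pi\in\Delta$ put $\avg{A^\mu}_\pi=\sum_{s,i}\pi_{s,i}a^\mu_{s,i}$. With an over-line for the average over $\mu$ and $|\cdot|$ for the Euclidean norm, the Hamiltonian is
\[
H_\eta(\pi)=H(\pi)-\eta|\pi|^2,\qquad H(\pi)=\ovl{\avg{A}_\pi^{\,2}} .
\]
We write $x(t)$ for the vertex of $\Delta$ played in round $t$. The frequencies of play are
\[
f(t)=\frac1t\sum_{k<t}x(k).
\]

\subsection{A general quadratic model}

The proofs use little of eq.~\eqref{update}. Let $\Phi$ be any polynomial of degree at most two in the variables $\pi_{s,i}$, and let $v=-\nabla\Phi$. Agents may have different finite numbers of strategies. We keep eq.~\eqref{logit} and the law of $\mu(t)$, and assume that
\begin{equation}\label{general}
U(t+1)=U(t)+g(\mu(t),x(t)),\qquad \ovl{g(\cdot,x)}=v(x)\quad\text{at every vertex }x .
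\end{equation}
Eq.~\eqref{update} is the case $\Phi=H_\eta/2P$. The model also allows a different reward for each agent, private values for the strategies, and any symmetric pairwise interaction.

Let $\F_t$ be the history of the rounds before $t$. The noise $\zeta(t)=g(\mu(t),x(t))-v(x(t))$ is bounded and $\Ex[\zeta(t)|\F_t]=0$. Since $v$ is affine, the law of large numbers for martingales gives, almost surely,
\begin{equation}\label{lln}
U(t)/t=v(f(t))+o(1).
\end{equation}
Below, $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Notation: faces and critical points}

A \emph{face} $B$ of $\Delta$ is obtained by restricting each agent to a nonempty set $B_i$ of strategies. Its dimension is $\sum_i(|B_i|-1)$, its tangent space is $T_B$ and its relative interior is $B^\circ$. The face of a point $\pi$ is the one with $\pi\in B^\circ$.

A point $\pi$ is \emph{critical} if the Lipschitz function
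\[
D(\pi)=\max_{\pi'\in\Delta}v(\pi)\cdot(\pi'-\pi)\ge0
\]
vanishes there. This means that each agent uses only strategies with the largest $v_{s,i}(\pi)$. We call $\Phi$ \emph{regular} if at every critical point, with face $B$,
\begin{enumerate}
\item[(a)] each unused strategy has a strictly smaller $v_{s,i}$ than the used strategies of the same agent;
\item[(b)] the Hessian of $\Phi$ restricted to $T_B$ is nonsingular (no condition if $B$ is a vertex).
\end{enumerate}
A regular $\Phi$ has at most one critical point in each $B^\circ$, hence finitely many in all. By the usual second order conditions, such a point is a local minimum exactly when the restricted Hessian is positive definite, and it is then a strict one.

\begin{lemma}\label{regular}
For any quadratic $\Phi_0$, the function $\Phi_0-\frac\eta2|\pi|^2$ is regular for all but finitely many $\eta\in\R$. In particular so is $H_\eta$.
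\end{lemma}

\begin{proof}
Fix a face $B$. Condition (b) holds on $B$ unless $\eta$ is an eigenvalue of the restricted Hessian of $\Phi_0$. For the other values of $\eta$ the function has a unique stationary point on the affine hull of $B$. This point is a rational function of $\eta$, and it is within $O(1/\eta)$ of the barycenter of $B$ as $\eta\to\infty$. For $s\in B_i$ and $s'\notin B_i$, the difference $v_{s,i}-v_{s',i}$ at this point is rational in $\eta$ and equals $\eta/|B_i|+O(1)$. So it has finitely many zeros. There are finitely many faces.
\end{proof}

\section{Characterization of the long run}

The following two theorems concern the general model \eqref{logit}, \eqref{general}, with arbitrary priors and arbitrary rates $\Gamma_i\in(0,\infty)$.

\begin{theorem}\label{t1}
Let $\Phi$ be regular.
\begin{enumerate}
\item[(i)] Almost surely $f(t)$ converges to a strict local minimum $\pi^*$ of $\Phi$ on $\Delta$, and every strategy with $\pi^*_{s,i}=0$ is played only finitely many times.
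\item[(ii)] Every local minimum of $\Phi$ is the limit with positive probability.
\end{enumerate}
\end{theorem}

Finite rates are needed. Take $N=2$, $P=1$, $0<\eta<1$, and give both agents the strategies $+1$ and $-1$. The Hamiltonian is regular. Its critical points are the two vertices with $A=0$, and a saddle at the center of $\Delta$. The variables $y_i=(U_{+,i}-U_{-,i})/2$ change by $-A+\eta s_i/2$ in each round. If $\Gamma_i=\infty$ and both $y_i(0)$ lie in $(0,2-\eta/2)$, the agents alternate in phase forever. Their frequencies then converge to the saddle and $A^2=4$. At any finite rates, Theorem~\ref{t1} gives $A(t)=0$ from some round on.

To cover irregular $\Phi$, such as $H_0$ in the crowded phase, we look at the choice probabilities. They form a Markov chain, because $p_{s,i}(t+1)$ is proportional to $p_{s,i}(t)e^{\Gamma_ig_{s,i}}$. This rule defines a Feller chain on the whole compact set $\Delta$.

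A \emph{stationary state} is an ergodic invariant law $\nu$ of this chain. The chain never leaves the relative interior of a face, so $\nu$ is carried by a single $B_\nu^\circ$. Its mean $m_\nu$ lies in $B_\nu^\circ$ too. A \emph{long run law} of a trajectory is a weak limit point of $t^{-1}\sum_{k<t}\delta_{p(k)}$.

\begin{theorem}\label{t2}
For any quadratic $\Phi$, almost surely:
\begin{enumerate}
\item[(i)] $\Phi(f(t))$ converges to a limit $\Phi^*$, and every limit point of $f(t)$ is critical;
\item[(ii)] every long run law is a mixture of stationary states $\nu$ for which $\Phi$ is convex on $B_\nu$ and
\[
\Phi(m_\nu)=\min_{B_\nu}\Phi=\Phi^* .
\]
\end{enumerate}
\end{theorem}

\section{A Lyapunov function for the discrete dynamics}

\subsection{Restarting the clock}

Define the lag of the strategies drawn behind the best ones,
\[
\ell(t)=\max_{\pi\in\Delta}U(t)\cdot(\pi-x(t))=\sum_i\Big(\max_sU_{s,i}(t)-U_{s_i(t),i}(t)\Big).
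\]
A strategy which is $y$ behind the best one is drawn with probability at most $e^{-\Gamma_iy}$. Hence
\begin{equation}\label{lag}
\Ex[\ell(t)^2|\F_t]\le C
\end{equation}
whatever the scores are.

Fix a time $t_0$. For $n\ge1$ put
\[
u_{s,i}=U_{s,i}(t_0)-\max_{s'}U_{s',i}(t_0)\le0,\qquad
f_n=\frac1n\sum_{k<n}x(t_0+k),\qquad M_n=\sum_{k<n}\zeta(t_0+k).
\]
Up to one additive constant for each agent,
\begin{equation}\label{scores}
U(t_0+n)=w_n+M_n,\qquad w_n=u+n\,v(f_n).
\end{equation}
Our Lyapunov function is
\[
V_n=\Phi(f_n)-\frac{u\cdot f_n}{n}\ \ge\ \Phi(f_n).
\]
The second term charges for playing strategies which were behind at time $t_0$. A strategy which is not played costs nothing, however far behind it was.

\begin{lemma}\label{restart}
Let $\gamma_n=\max_{\pi\in\Delta}w_n\cdot(\pi-f_n)\ge0$. Then
\begin{equation}\label{lyap}
V_{n+1}\le V_n-\frac{\gamma_n}{n(n+1)}+\frac{r_n}{n^2},
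\qquad r_n=C(1+|M_n|)+\ell(t_0+n),
\end{equation}
where $C$ does not depend on $t_0$ or on $u$.
\end{lemma}

\begin{proof}
Write $x=x(t_0+n)$, so that $f_{n+1}-f_n=(x-f_n)/(n+1)$. Since $-u\cdot f_{n+1}\ge0$, we have $V_{n+1}\le\Phi(f_{n+1})-u\cdot f_{n+1}/n$. Expanding $\Phi$ around $f_n$ gives
\[
V_{n+1}-V_n\le-\frac{w_n\cdot(x-f_n)}{n(n+1)}+\frac C{n^2}.
\]
By eq.~\eqref{scores},
\[
w_n\cdot(x-f_n)=\gamma_n-\max_{\pi\in\Delta}w_n\cdot(\pi-x)\ge\gamma_n-\ell(t_0+n)-C|M_n| .
\qedhere
\]
\end{proof}

\subsection{Convergence to critical points}

\begin{proof}[Proof of Theorem~\ref{t2}(i)]
Take $t_0=0$. We have $\Ex\,r_n\le C\sqrt n$, so $\sum r_n/n^2<\infty$ almost surely. Since $V_n$ is bounded below, eq.~\eqref{lyap} shows that $V_n$ converges and that $\sum\gamma_n/n^2<\infty$. Therefore $\Phi(f(n))$ converges.

Since $\gamma_n\ge nD(f(n))-C|u|$, we also get $\sum D(f(n))/n<\infty$. Now $|f(n+1)-f(n)|\le C/n$. If $D(f(n))\ge\epsilon$, then $D(f(k))\ge\epsilon/2$ for $n\le k\le(1+c\epsilon)n$, and these terms add a fixed positive amount to the series. This can happen for only finitely many $n$. So $D(f(n))\to0$.
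\end{proof}

\subsection{The final energy lies below every live face}

The next lemma says that a finite run of luck can lower the energy for good.

\begin{lemma}\label{ratchet}
Fix a face $B$, a point $\pi\in B$ and $L,\epsilon>0$. For every sufficiently large $K$ there is $c>0$ with the following property. If at time $t_0$ all strategies of $B$ have $u_{s,i}\ge-L$, then, with conditional probability at least $c$ given $\F_{t_0}$,
\[
|f_K-\pi|\le\epsilon\qquad\text{and}\qquad \Phi(f_n)\le\Phi(\pi)+\epsilon\quad\text{for all }n\ge K .
\]
\end{lemma}

\begin{proof}
By rounding the numbers $K\pi_{s,i}$, choose vertices $x_0,\dots,x_{K-1}$ of $B$ whose average is within $C/K$ of $\pi$. For independent states $\mu_k$, the sum $\sum_k[g(\mu_k,x_k)-v(x_k)]$ has second moment at most $CK$. So we can fix states $\mu_0,\dots,\mu_{K-1}$ for which its norm is at most $C\sqrt K$.

During the $K$ rounds after $t_0$, no strategy of $B$ falls more than $L+CK$ behind. Since the rates are finite, these rounds produce exactly the pairs $(\mu_k,x_k)$ with probability at least some $2c>0$ that depends on $K$ and $L$ but not otherwise on $u$. On this event
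\[
|f_K-\pi|\le\frac CK,\qquad V_K\le\Phi(\pi)+\frac{C+NL}{K},\qquad |M_K|\le C\sqrt K .
\]
The last bound and eq.~\eqref{lag} give $\Ex[r_n|\F_{t_0+K}]\le C\sqrt n$ for $n\ge K$. By Markov's inequality, $\sum_{n\ge K}r_n/n^2\le C/\sqrt K$ with conditional probability at least $1/2$. In that case eq.~\eqref{lyap} gives, for all $n\ge K$,
\[
\Phi(f_n)\le V_n\le\Phi(\pi)+\frac{C+NL}{K}+\frac C{\sqrt K}.
\]
The constants $C$ do not depend on $K$, so it remains to take $K$ large.
\end{proof}

Call a face $B$ \emph{live} on a trajectory if
\[
\limsup_{t\to\infty}\ \min_{i,\,s\in B_i}p_{s,i}(t)>0 .
\]
Equivalently, for some $L$, infinitely often all its strategies are simultaneously within $L$ of the best ones.

\begin{proposition}\label{live}
Almost surely, $\Phi^*\le\min_B\Phi$ for every live face $B$.
\end{proposition}

\begin{proof}
Fix $B$, $L$ and $\epsilon$, and let $\mathcal E$ be the event $\Phi^*\le\min_B\Phi+\epsilon$. For any $t_0$ we have $\Phi(f_n)\to\Phi^*$, because $f_n-f(t_0+n)\to0$. Apply Lemma~\ref{ratchet} to a minimizer of $\Phi$ on $B$. It gives $\Pb(\mathcal E|\F_t)\ge c$ whenever all strategies of $B$ are within $L$ of the best ones. By L\'evy's zero--one law, $\Pb(\mathcal E|\F_t)$ converges almost surely to the indicator of $\mathcal E$. So $\mathcal E$ holds if there are infinitely many such times. Take $L\to\infty$ and $\epsilon\to0$ along sequences.
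\end{proof}

\section{Selection of local minima}

In this section $\Phi$ is regular and we prove Theorem~\ref{t1}.

\subsection{Saddles are avoided}

The limit set of $f(t)$ is connected, because the steps tend to zero. By Theorem~\ref{t2}(i) it lies in a finite set. So $f(t)$ converges. Fix a critical point $\pi^*$, with face $B$, and consider the event $f(t)\to\pi^*$.

By eq.~\eqref{lln} and condition (a), each strategy outside $B$ falls behind linearly in $t$, and its probability decays exponentially. By the conditional Borel--Cantelli lemma, $x(t)\in B$ for all large $t$. If $B$ is a vertex, condition (a) already makes $\pi^*$ a strict local minimum.

Otherwise let $\Pi$ be the orthogonal projection on $T_B$. Let $J:T_B\to T_B$ be the restricted Hessian, which is invertible by (b), and put $z(t)=\Pi U(t)$. Since $\Pi v(\pi^*)=0$, eq.~\eqref{lln} gives $z(t)=o(t)$. The danger is that the scores oscillate with a growing but sublinear amplitude, so that $B$ is not live. The next lemma excludes this.

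\begin{lemma}\label{return}
Almost surely on the event $f(t)\to\pi^*$, we have $\liminf_t|z(t)|<\infty$.
\end{lemma}

\begin{proof}
We use the possibly indefinite form $Q(z)=-z\cdot J^{-1}z$. Whenever $x(t)\in B$,
\[
z(t+1)-z(t)=-J(x(t)-\pi^*)+\Pi\zeta(t).
\]
These increments are bounded, so
\[
Q(z(t+1))-Q(z(t))\ge2z(t)\cdot(x(t)-\pi^*)-2d(t)-C,\qquad d(t)=J^{-1}z(t)\cdot\zeta(t).
\]
Since $\pi^*\in B^\circ$, there is $c_0>0$ such that $\pi^*+w\in B$ for all $w\in T_B$ with $|w|\le c_0$. Taking $w$ parallel to $z(t)$ gives
\[
z(t)\cdot(x(t)-\pi^*)=U(t)\cdot(x(t)-\pi^*)=\max_{\pi\in\Delta}U(t)\cdot(\pi-\pi^*)-\ell(t)\ge c_0|z(t)|-\ell(t).
\]
Therefore, for all large $t$,
\begin{equation}\label{Q}
Q(z(t+1))-Q(z(t))\ge2c_0|z(t)|-2\ell(t)-2d(t)-C .
\end{equation}

Put $R_t=1+\sum_{k\le t}|z(k)|$ and $R_{-1}=1$. If $b$ bounds the increments of $z$, then $|z(k+1)|^2-|z(k)|^2\le b(|z(k)|+|z(k+1)|)$. Summing gives $|z(t)|^2\le|z(0)|^2+2bR_t\le CR_t$, with $C$ depending on the prior. Hence, on every trajectory,
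\[
\sum_t\frac{|z(t)|^2}{R_t^2}\le C\sum_t\frac{R_t-R_{t-1}}{R_t^{3/2}}\le2C .
\]
The martingale $\sum_td(t)/R_t$ is thus bounded in $L^2$ and converges almost surely. By Kronecker's lemma, $\sum_{k\le t}d(k)=o(R_t)$ when $R_t\to\infty$. Also $\sum_{k\le t}\ell(k)=O(t)$ almost surely, by eq.~\eqref{lag} and the law of large numbers for martingales.

Suppose that $|z(t)|\to\infty$. Then $t=o(R_t)$, and summing eq.~\eqref{Q} gives $Q(z(t+1))\ge c_0R_t$ for large $t$. Since $Q(z)\le C|z|^2$, we find
\[
R_{t+1}-R_t=|z(t+1)|\ge c\sqrt{R_t}.
\]
So $\sqrt{R_t}$ grows at least linearly. But $z(t)=o(t)$ implies $R_t=o(t^2)$, a contradiction.
\end{proof}

When $|z(t)|$ is bounded, the scores of the strategies in each $B_i$ differ by a bounded amount. For large $t$ they also exceed the scores of the strategies outside $B_i$. So $B$ is live, and Proposition~\ref{live} gives
\[
\Phi(\pi^*)=\Phi^*\le\min_B\Phi .
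\]
As $\pi^*\in B^\circ$, the matrix $J$ is positive semidefinite. It is nonsingular, so it is positive definite and $\pi^*$ is a strict local minimum. This proves part (i).

\subsection{Every minimum is reached}

Let $\pi^*$ be a local minimum. Choose $\delta>0$ so that, within distance $2\delta$ of $\pi^*$, there is no other critical point and $\pi^*$ is the only minimizer. Choose $\epsilon\in(0,\delta)$ so that $\Phi>\Phi(\pi^*)+\epsilon$ on the shell $\delta\le|\pi-\pi^*|\le2\delta$.

Apply Lemma~\ref{ratchet} with $t_0=0$, $B=\Delta$, $\pi=\pi^*$ and $L$ determined by the prior. Take $K$ so large that $|f(n+1)-f(n)|<\delta$ for $n\ge K$. With positive probability, $f(K)$ is within $\epsilon$ of $\pi^*$ and $f(n)$ avoids the shell for all $n\ge K$. It then stays within $\delta$ of $\pi^*$, so its limit is $\pi^*$. This proves part (ii). \qed

\section{Stationary states without regularity}

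\subsection{Proof of Theorem~\ref{t2}(ii)}

Almost surely, every long run law $\lambda$ is invariant. This standard property of Feller chains follows from the martingale law of large numbers, applied to a countable dense set of continuous test functions. Let $m_\lambda$ be the mean of $\lambda$. The vectors $x(t)-p(t)$ are martingale differences, so $m_\lambda$ is the limit of $f(t)$ along the same subsequence.

Define a continuous function on $\Delta$ by
\[
h(p)=\Ex\sum_i\frac1{\Gamma_i}\log\sum_sp_{s,i}\,e^{\Gamma_ig_{s,i}(\mu,x)},
\]
where $\mu$ is drawn from $\varrho$ and $x$ from $p$. We claim that almost surely every long run law satisfies
\begin{align}
&\Phi(m_\lambda)=\Phi^*,\label{A}\\
&\Phi^*\le\min_B\Phi\quad\text{whenever }\lambda(B^\circ)>0,\label{B}\\
&\textstyle\int h\,d\lambda=v(m_\lambda)\cdot m_\lambda .\label{C}
\end{align}
Eq.~\eqref{A} follows from part (i). If $\lambda(B^\circ)>0$, then for some $\delta>0$ the open set $\{\min_{i,\,s\in B_i}p_{s,i}>\delta\}$ has positive $\lambda$-measure. It is visited infinitely often, so $B$ is live and Proposition~\ref{live} gives eq.~\eqref{B}.

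For eq.~\eqref{C}, let $\Lambda(U)=\sum_i\Gamma_i^{-1}\log\sum_se^{\Gamma_iU_{s,i}}$. The increments of $\Lambda(U(t))$ are bounded and have conditional mean $h(p(t))$. Also $\Lambda(U)=\max_{\pi\in\Delta}U\cdot\pi+O(1)$. By eq.~\eqref{lln},
\[
\frac1t\sum_{k<t}h(p(k))=\frac{\Lambda(U(t))}t+o(1)=v(f(t))\cdot f(t)+D(f(t))+o(1).
\]
Since $D(f(t))\to0$, eq.~\eqref{C} follows.

Now let $\nu$ be any stationary state. Started from a point of $B_\nu^\circ$, the chain is again an instance of the general model, with strategies restricted to $B_\nu$ and priors $\Gamma_i^{-1}\log p_{s,i}(0)$. For $\nu$-almost every starting point its long run law is $\nu$, by the ergodic theorem. Eqs.~\eqref{A}--\eqref{C} for this restricted model give
\begin{equation}\label{nu}
\Phi(m_\nu)=\min_{B_\nu}\Phi,\qquad\int h\,d\nu=v(m_\nu)\cdot m_\nu .
\end{equation}
A quadratic function with a minimum in $B_\nu^\circ$ is convex on $B_\nu$.

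Finally take the ergodic decomposition $\lambda=\int\nu\,\kappa(d\nu)$ of a long run law of the original model. There are finitely many faces, so $\lambda(B_\nu^\circ)>0$ for $\kappa$-almost every $\nu$. By eqs.~\eqref{B} and \eqref{nu}, $\Phi(m_\nu)\ge\Phi^*$ for these $\nu$. On the other hand, eqs.~\eqref{C} and \eqref{nu} give
\[
\int v(m_\nu)\cdot m_\nu\,\kappa(d\nu)=v(m_\lambda)\cdot m_\lambda .
\]
The function $\Phi(\pi)+\frac12v(\pi)\cdot\pi$ is affine and $m_\lambda=\int m_\nu\,\kappa(d\nu)$. Hence $\int\Phi(m_\nu)\,\kappa(d\nu)=\Phi(m_\lambda)=\Phi^*$. This forces $\Phi(m_\nu)=\Phi^*$ for $\kappa$-almost every $\nu$. \qed

\subsection{Agents with full information}

The sophisticated agents of ref.~\cite{MCZ} credit each strategy with the payoff it would really have earned. After dropping a constant common to all scores, this is eq.~\eqref{general} with $2P\Phi(\pi)$ equal to the expectation of $A^2$ under independent mixed strategies $\pi$. This $\Phi$ is affine in each agent's variables, and its critical points are the Nash equilibria.

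Its restricted Hessians have zero trace, so they vanish when they are positive semidefinite. In Theorem~\ref{t2}, $\Phi$ is therefore constant and equal to $\Phi^*$ on each $B_\nu$. It follows that, with or without ties in the payoffs, $f(t)$ approaches the set of Nash equilibria almost surely, and $\sigma^2(t)$ converges to the volatility $2P\Phi^*$ of a Nash equilibrium.

\section{Freezing and global efficiency for $\eta>0$}

We return to eq.~\eqref{update}. Call agent $i$ \emph{$\delta$-undecided} in round $t$ if $\max_sp_{s,i}(t)\le1-\delta$.

\subsection{Arbitrary strategies}

Every profile has an expected total loss of at least $\min H$. So no behavior which ignores the current state can do better than $\min H$ in the long run.

\begin{theorem}\label{t3}
For any strategies, priors and finite positive rates, and any $\eta>0$, almost surely:
\begin{enumerate}
\item[(i)] For every $\delta>0$, the fraction of rounds with more than $P$ $\delta$-undecided agents tends to zero. If $H_\eta$ is regular, all but at most $P$ agents eventually play one strategy forever.
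\item[(ii)] $\displaystyle\limsup_{t\to\infty}\sigma^2(t)\le\min_\Delta H+P^2+2\eta N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regard $a$ as a $P\times NS$ matrix. Convexity of $H_\eta$ on a face $B$ means that
\begin{equation}\label{convex}
\ovl{(aw)^2}\ge\eta|w|^2\qquad\text{for all }w\in T_B .
\end{equation}
So $a$ is injective on $T_B$ and $\dim B\le P$. At most $\dim B$ agents have more than one strategy in $B$.

The set of $p$ with more than $P$ $\delta$-undecided agents is closed and meets no face of dimension at most $P$. By Theorem~\ref{t2} it has measure zero under every long run law, which gives the first claim. The second follows from Theorem~\ref{t1}, since $H_\eta$ is convex on the face of a local minimum.

For (ii), the martingale law of large numbers shows that each limit point of $\sigma^2(t)$ is the expectation of $A^2$ under a long run law $\lambda$. Consider an ergodic component $\nu$ as in Theorem~\ref{t2}. Given $\mu$, the aggregate has mean $\avg{A^\mu}_{m_\nu}$. It is a constant plus at most $P$ terms of variance at most one, so its variance is at most $P^2$. Hence
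\[
\Ex_\nu A^2\le H(m_\nu)+P^2\le H_\eta(m_\nu)+\eta N+P^2=H_\eta(m_\lambda)+\eta N+P^2 .
\]
The point $\pi=m_\lambda$ is critical for $H_\eta$. If $\pi^0$ minimizes the convex function $H$, then
\[
H(\pi^0)\ge H(\pi)+\nabla H(\pi)\cdot(\pi^0-\pi)\ge H(\pi)+2\eta\,\pi\cdot(\pi^0-\pi)\ge H(\pi)-2\eta|\pi|^2 .
\]
So $H_\eta(\pi)\le\min H+\eta|\pi|^2\le\min H+\eta N$.
\end{proof}

For $0<\eta\le1/N$ the excess loss is at most $P^2+2$, for a population of any size. That some minimizer of $H$ has at most $P$ mixing agents is the Shapley--Folkman lemma \cite{Starr}. The theorem shows that agents who do not communicate achieve this degree of purity by learning.

\subsection{Random strategies}\label{random}

\begin{theorem}\label{t4}
Fix $S\ge2$. Let $\varrho^\mu=1/P$, let the $a^\mu_{s,i}$ be independent fair signs, and let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. There are an absolute constant $\alpha_0>0$ and a constant $C_S$ such that each of the following has probability tending to one over the table $a$. Each is an almost sure statement about the play, valid for all finite positive rates, and in (i) and (ii) for all priors.
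\begin{enumerate}
\item[(i)] For fixed $\eta\in(0,1]$ and $\epsilon>0$, Theorem~\ref{t3}(i) holds with $P$ replaced by $[\alpha(1-\sqrt\eta)^2+\epsilon]N$.
\item[(ii)] If $\alpha\le\alpha_0$, then for every $\eta\in(0,1]$ at which $H_\eta$ is regular,
\[
\limsup_{t\to\infty}\sigma^2(t)/N\le C_S\,\alpha\log(1/\alpha).
\]
\item[(iii)] If $\alpha\le\alpha_0$, $S=2$, $\eta=0$ and $U(0)=0$, then $\liminf_{t\to\infty}\sigma^2(t)/N\ge1/60$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. For $S=2$, the fraction $\alpha(1-\sqrt\eta)^2$ is the one at which the replica symmetric solution becomes unstable. It is obtained from the de Almeida--Thouless condition of ref.~\cite{DM}, as corrected in ref.~\cite{HD}, by eliminating the susceptibility. Ref.~\cite{HD} also reports a derivation of that condition from dynamical stability, due to Marsili. Part (i) makes it an upper bound for the actual game, on both sides of the transition.

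By Lemma~\ref{regular}, $H_\eta$ is regular on an interval $0<\eta<\eta_0(a)$. So parts (ii) and (iii) show, for $S=2$ and no priors, that the long run volatility jumps at $\eta=0$ by a factor which diverges as $\alpha\to0$. This is the effect predicted in ref.~\cite{MCZ}, here with all correlations between agents included.

\section{Discussion}

The deterministic limit of ref.~\cite{MCZ} gives the right list of stationary states even where it gives the wrong dynamics. For regular $H_\eta$, neither the learning rates nor the priors affect which frequencies can occur in the long run. They affect only the probability of each outcome and the fluctuations around it. The reason is that sampling errors need to be favorable only once, for finitely many rounds, and Lemma~\ref{ratchet} makes the gain permanent.

The results have three limitations.
\begin{enumerate}
\item The favorable event can be extremely rare for large $N$ or large rates, and we give no bound on the time needed. A simulation of feasible length may still see a crowd which eventually dissolves. We prove nothing about $N\to\infty$ at fixed $t/P$.
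\item We do not compute the probability of each local minimum. Theorem~\ref{t1}(ii) shows that learning does not, in general, single out the ground state which the replica method describes.
\item Eq.~\eqref{scores} needs the mean reinforcement to be affine in the profile. This fails for the sign payoff, and also for endogenous information, where the state is correlated with the choices. Neither case is covered.
\end{enumerate}

\appendix
\section{Appendix: Estimates for random strategies}

We prove Theorem~\ref{t4}. Here $H(\pi)=|a\pi|^2/P$, and ``with high probability'' refers to the table $a$.

\subsection{The dimension of convex faces}

Choose $y$ with $(1-\sqrt\eta)^2<y<1$ and $\alpha y<\alpha(1-\sqrt\eta)^2+\epsilon$, and let $d=\lceil yP\rceil$. Convexity passes to subfaces. By the proof of Theorem~\ref{t3}(i), it is enough to show that with high probability eq.~\eqref{convex} fails for every face $B$ of dimension $d$.

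Let the columns of $O$ be an orthonormal basis of $T_B$, and let $\tau_1,\dots,\tau_d$ be the singular values of $aO/\sqrt P$. Eq.~\eqref{convex} says that
\[
\Psi_B(a)=\sum_k(\sqrt\eta-\tau_k)_+=\sum_k(\tau_k-\sqrt\eta)_+-\sum_k\tau_k+d\sqrt\eta
\]
vanishes.

We use the following case of the theorem of Bai and Zhou \cite{BZ}. Consider $P$ independent copies of a vector $X\in\R^d$ with $\Ex XX^{T}=I$, where $d/P\to y$. Suppose that $\mathrm{Var}(X^{T}WX)=o(P^2)$ for matrices $W$ of bounded norm. Then the spectrum of the sample covariance matrix converges to the Marchenko--Pastur law.

The rows of $aO$ satisfy these conditions, because a quadratic form in independent signs has variance at most twice the squared Hilbert--Schmidt norm of its matrix. So, along any sequence of faces, the singular values have a limiting law with support $[1-\sqrt y,1+\sqrt y]$. Since $1-\sqrt y<\sqrt\eta$, it follows that $\Ex\Psi_B\ge cN$ for large $N$, uniformly in $B$.

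The two sums on the right in the formula for $\Psi_B$ are convex functions of $a$, because each is a maximum of Ky Fan norms minus constants. By Mirsky's inequality, each has Lipschitz constant at most $\sqrt{d/P}\le1$. Talagrand's inequality \cite[Theorem 5.2.16]{Ver} says that a convex $1$-Lipschitz function of independent signs deviates from its mean by $r$ with probability at most $2e^{-cr^2}$. Applying it to both sums, as in ref.~\cite{GZ}, gives $\Pb(\Psi_B=0)\le4e^{-cN^2}$. There are at most $2^{NS}$ faces, so part (i) follows.

\subsection{Three properties of a crowded table}

Let $\xi_i=(a_{1,i}-a_{2,i})/2\in\R^P$ and $\Omega=\sum_i(a_{1,i}+a_{2,i})/2$. For $\alpha\le\alpha_0$, with $\alpha_0<160^{-2}$ small enough, the following hold with high probability.
\begin{enumerate}
\item[(R1)] $|\Omega|\le\sqrt{NP}\le N/160$, and $|\xi_i|^2\ge P/4$ for all $i$.
\item[(R2)] For every unit vector $e\in\R^P$, at least $N/5$ agents have $|\xi_i\cdot e|>1/4$.
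\item[(R3)] Every submatrix of $a$ with at most $2P$ columns has squared operator norm at most $C_SP\log(1/\alpha)$.
\end{enumerate}

Property (R1) follows from $\Ex|\Omega|^2=NP/2$ and $\Ex|\xi_i|^2=P/2$, by Chebyshev's and Hoeffding's inequalities.

For (R2), we have $\Ex(\xi_i\cdot e)^2=1/2$ and $\Ex(\xi_i\cdot e)^4\le3/4$. The Paley--Zygmund inequality gives $\Pb(|\xi_i\cdot e|>1/4)\ge49/192>1/4$. These events are unions of two half-spaces, so they form a class of VC dimension $O(P)$. The expected largest deviation of their empirical frequencies is therefore $O(\sqrt{P/N})$ \cite[Theorem 8.3.23]{Ver}. By the bounded differences inequality, the largest deviation is below $1/20$ with high probability.

For (R3), a $P\times2P$ sign matrix has norm above $C(\sqrt P+r)$ with probability at most $2e^{-r^2}$ \cite[Theorem 4.4.5]{Ver}. Take $r^2=3P\log(eNS/P)$ and sum over the at most $(eNS/P)^{2P}$ choices of columns.

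\subsection{Volatility with and without the reward}

For part (ii), let $\pi^*$ be the limit in Theorem~\ref{t1}, and write $a\pi^*=\rho e$ with $\rho\ge0$ and $|e|=1$. Let $\pi'$ be a vertex at which each agent plays whichever of her first two strategies has the smaller $a_{s,i}\cdot e$. By (R1) and (R2),
\[
e\cdot a\pi'=e\cdot\Omega-\sum_i|\xi_i\cdot e|\le\frac N{160}-\frac N{20}\le-\frac N{40}.
\]
Criticality of $\pi^*$ gives $\nabla H_\eta(\pi^*)\cdot(\pi'-\pi^*)\ge0$. Hence
\[
0\le H(\pi^*)\le\frac{\rho\,e\cdot a\pi'}P+\eta|\pi^*|^2\le-\frac{\rho N}{40P}+\eta N .
\]
So $\rho\le40\eta P$ and $H(\pi^*)\le1600P$.

For large $t$, $x(t)$ lies in the face of $\pi^*$, which has dimension at most $P$. Thus $x(t)-\pi^*$ has at most $2P$ nonzero coordinates and squared norm at most $2P$. By (R3),
\[
H(x(t))\le2H(\pi^*)+\frac2P|a(x(t)-\pi^*)|^2\le3200P+4C_SP\log(1/\alpha).
\]
Since $H(x(t))=\Ex[A(t)^2|\F_t,x(t)]$, the martingale law of large numbers gives part (ii), after enlarging $C_S$.

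For part (iii), eq.~\eqref{update} with $\eta=0$ and $U(0)=0$ gives $U_{s,i}(t)=a_{s,i}\cdot\theta(t)$ for some $\theta(t)\in\R^P$. Put $q_i=p_{1,i}(t)-p_{2,i}(t)=\tanh(\Gamma_i\,\xi_i\cdot\theta(t))$. Then
\[
\Ex[A(t)^2|\F_t]=\frac1P\Big|\Omega+\sum_iq_i\xi_i\Big|^2+\frac1P\sum_i(1-q_i^2)|\xi_i|^2 .
\]
If at least $N/10$ agents have $|q_i|\le1/2$, the second term is at least $3N/160>N/60$.

Otherwise $\theta(t)\ne0$, and we put $e=\theta(t)/|\theta(t)|$. By (R2), at least $N/10$ agents have both $|q_i|>1/2$ and $|\xi_i\cdot e|>1/4$. Also $q_i\,\xi_i\cdot e\ge0$ for every $i$. Hence
\[
e\cdot\Big(\Omega+\sum_iq_i\xi_i\Big)\ge\frac N{80}-\frac N{160}=\frac N{160},
\]
and the first term is at least $N^2/(160^2P)\ge N$.

In both cases $\Ex[A(t)^2|\F_t]\ge N/60$, and the martingale law of large numbers completes the proof. \qed

\end{document}
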